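\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{infthm}[thm]{Informal Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\pos}[1]{\langle #1 \rangle}
\newcommand{\fbar}{\overline{f}}
\newcommand{\phibar}{\overline{\varphi}}

\title{On the Parametrization of Polynomial Convolutional Networks:\\ A Short Proof}
\author{Claude}
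\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shahverdi, Marchetti and Kohn on convolutional networks with activation $x \mapsto x^r$, $r>1$. It states that, modulo rescaling of the filters, the parametrization has injective differential everywhere, has finite fibers consisting of shifted filters, and is birational onto its image. Our proof rests on one symmetry and one derivative. Damping the input by a geometric progression amounts to damping the filters, and strong damping brings every filter close to one with a single non-zero entry. At such filters, the partial derivatives of the network are distinct monomials. The whole theorem follows from these two observations.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
A neural architecture defines a map from weights to functions, called its \emph{parametrization}, whose image is the \emph{neuromanifold}. Two basic questions about this map are which weights compute the same function, and where its differential loses rank. The first asks whether the weights can be identified from the function. The second determines whether the parametrization adds critical points of its own to a training loss.

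For Convolutional Neural Networks (CNNs) with monomial activation, \citet{smk25} answered both questions at every tuple of non-zero filters, for all depths, filter sizes and strides. From this theorem they derived the dimension, the degree and the singularities of the neuromanifold, and a bound on the number of critical points of the square loss. In this work, we show that the theorem follows from a computation at the simplest networks of the architecture: those that merely raise one input entry to a power.

\subsection{Summary of Results}
We reprove the main result of \citet[Theorems 4.5 and 4.6]{smk25}, with no additional hypotheses.

\begin{infthm}[Section \ref{sec:main}]
Consider CNNs with activation $x \mapsto x^r$, $r>1$, and non-zero filters taken modulo scalars. The differential of the parametrization is injective at every point. Two tuples of filters give the same function, up to a scalar, exactly when they differ by shifts that cancel across the layers. Hence all fibers are finite and the parametrization is birational onto its image.
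\end{infthm}

The idea is to multiply the $n$-th input entry by $t^n$. This invertible change of variables can be absorbed into the filters (Lemma \ref{lem:damp}). It therefore sends critical points to critical points, and fibers to fibers. As $t \to 0$, it drives each filter to a \emph{one-hot} filter, i.e., a standard basis vector. Thus a failure of the theorem would reappear arbitrarily close to a one-hot network. There, the columns of the Jacobian are distinct monomials (Lemma \ref{lem:onehot}), and the inverse function theorem excludes any failure.

The original proof consists of three separate arguments. The network is shown to be non-zero through the rank of Toeplitz matrices and open mappings. The kernel of the differential is found by an induction on depth, which splits the last filter and solves a polynomial identity. The fibers are found by a second induction on depth, which contains an iteration over the entries of the last filter and needs a lemma recovering a polynomial from some of the terms of its $r$-th power. Our two lemmas replace all three. Once the definition of the network is unrolled, we use no induction and solve no polynomial identity. The complete proof occupies Sections \ref{sec:lemmas} and \ref{sec:theorems}.

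\section{RELATED WORK}
We discuss earlier results on parametrizations, and then the origin of the ideas that we use.

\paragraph{Parametrizations of Polynomial Networks.}
Linear CNNs were studied through polynomial multiplication by \citet{kmmt22,kmst24}. For $r>1$, the closest work is \citet{smk25}, which contains the only earlier proof of the full theorem that we know of. The statements of Theorems \ref{thm:reg} and \ref{thm:fib} are due to these authors, as is the idea of looking at the first non-zero entry of each filter. Their extension to generic polynomial activations \citep{smk26} takes the kernel computation for monomials as an input. \citet{hpl26} determine the dimension and the general fiber for convolutions over finite groups, the latter by induction on depth. \citet{dmk26} prove identifiability and regularity results for residual networks by removing one layer at a time. These last two works concern different architectures and do not contain the theorem considered here.

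\paragraph{Torus Actions and Jacobians.}
Reducing a question to the fixed points of a torus action is a classical method. It goes back to the fixed point theorem of \citet{borel56} and to the attracting cells of \citet{bb73}. We borrow the idea but need neither theorem, since our limits are explicit. The action that we use combines the scaling rule of the $z$-transform with the familiar rescaling of hidden neurons in monomial networks \citep{ktb19,ubdc25}. Evaluating the Jacobian at a single parameter is also a standard way to certify \emph{generic} properties of a network \citep{ktb19,graziani26}. Our contribution is the observation that, for CNNs, a torus action turns such an evaluation into a description of the differential and the fiber at \emph{every} point.

\section{BACKGROUND}
We fix the notation and state the two textbook facts that we use. Scalars are complex; for real ones, see Remark \ref{rmk:ext}. Limits and neighborhoods refer to the Euclidean topology.

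\subsection{Polynomial Convolutional Networks}
All vectors are indexed from $0$. A filter $w \in \CC^k$ acts on a signal $x$ with stride $s$ by
\[
(w \star_s x)[m] = \sum_{0 \le j < k} w[j]\, x[sm+j].
\]
Fix an integer $r>1$, a depth $L \ge 1$, and positive integers $k_i$, $s_i$, $d_i$ (filter sizes, strides and signal lengths) satisfying $d_i = s_i(d_{i+1}-1)+k_i$ for $0 \le i < L$. Let $\sigma$ raise each entry of a vector to the power $r$.

\begin{defn}
The \emph{polynomial CNN} with filters $\bw = (w_0,\dots,w_{L-1})$, $w_i \in \CC^{k_i}$, is
\[
\varphi_\bw \colon \CC^{d_0} \to \CC^{d_L}, \qquad
\varphi_\bw(x) = w_{L-1} \star_{s_{L-1}} \sigma\bigl( \cdots w_1 \star_{s_1} \sigma(w_0 \star_{s_0} x) \cdots \bigr).
\]
\end{defn}

Put $D = r^{L-1}$ and $S_i = s_0 \cdots s_{i-1}$, with $S_0=1$. For $\bj \in \mathbb{Z}^L$, write
\[
\pos{\bj} = S_0 j_0 + \dots + S_{L-1} j_{L-1}.
\]
Unrolling the definition, the first output $f_\bw(x) := \varphi_\bw(x)[0]$ is
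\begin{equation}\label{eq:unroll}
f_\bw(x) = \sum_{j_{L-1}} w_{L-1}[j_{L-1}] \biggl( \cdots \sum_{j_1} w_1[j_1] \Bigl( \sum_{j_0} w_0[j_0]\; x[\pos{\bj}] \Bigr)^{r} \cdots \biggr)^{r}.
\end{equation}
It lies in the space $V$ of forms of degree $D$ in $x[0],\dots,x[N]$, where $N = \sum_i S_i(k_i-1)$. The $m$-th output is the same polynomial with all variable indices increased by $S_L m$. So $\varphi_\bw$ is the image of $f_\bw$ under an injective linear map that does not depend on $\bw$.

The polynomial $f_\bw$ is homogeneous in each filter. We therefore regard tuples of non-zero filters as points of
\[
\Par = \PP\CC^{k_0} \times \dots \times \PP\CC^{k_{L-1}}.
\]
Wherever $f_\bw \neq 0$, let $\phibar(\bw)$ and $\fbar(\bw) \in \PP V$ be the classes of $\varphi_\bw$ and $f_\bw$ modulo scalars. The map $\phibar$ is the \emph{projectified parametrization}. It is $\fbar$ followed by a linear embedding, so the two maps have the same fibers and the same rank at each point. It thus suffices to study $\fbar$.

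\subsection{Regular and Birational Maps}
We call a map \emph{regular} if its differential is injective, and hence of maximal rank, at every point. We use the following facts.
\begin{itemize}
\item[(F1)] If a smooth map between manifolds has injective differential at a point, then on some neighborhood of that point it is injective and has injective differential. This is a form of the inverse function theorem.
\item[(F2)] A surjective morphism of irreducible complex projective varieties whose general fiber is a single point is birational \citep[Proposition 7.16]{harris92}.
\end{itemize}

\section{THE CONVOLUTIONAL PARAMETRIZATION}\label{sec:main}
We first establish the symmetry and compute the derivative, and then deduce the two theorems. The appendix contains the proofs of two supplements (Section \ref{app:proofs}) and a worked example (Section \ref{app:toy}).

\subsection{Damping and One-Hot Filters}\label{sec:lemmas}
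The \emph{leading index} of $\bw \in \Par$ is the tuple $\ba = (a_0,\dots,a_{L-1})$, where $a_i$ is the position of the first non-zero entry of $w_i$. Writing $e_j$ for the $j$-th standard basis vector, we call $\be_\ba = (e_{a_0},\dots,e_{a_{L-1}})$ a \emph{one-hot point} of $\Par$.

\begin{defn}
\emph{Damping} by $t \in \CC \setminus \{0\}$ acts on inputs and on filters by
\[
(t \cdot x)[n] = t^n\, x[n], \qquad (t \cdot \bw)_i[j] = t^{\,r^i S_i j}\, w_i[j].
\]
\end{defn}
Both operations are linear, and are undone by damping by $t^{-1}$. In particular, $\bw \mapsto t \cdot \bw$ is an automorphism of $\Par$, and substituting $t \cdot x$ for $x$ is a linear automorphism of $V$.

\begin{lem}\label{lem:damp}
Let $\bw$ be a tuple of non-zero filters with leading index $\ba$. Then
\[
f_{t \cdot \bw}(x) = f_\bw(t \cdot x) \quad \text{for all } t \neq 0,
\qquad \text{and} \qquad
\lim_{t \to 0}\, t \cdot \bw = \be_\ba \quad \text{in } \Par.
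\]
\end{lem}
\begin{proof}
In Equation \eqref{eq:unroll}, damping $x$ multiplies the innermost variable by $\prod_i t^{S_i j_i}$. The factor $t^{S_i j_i}$ does not depend on $j_0,\dots,j_{i-1}$, so we can move it outwards until it stands next to $w_i[j_i]$. It passes through $i$ powers of exponent $r$, and arrives as $t^{r^i S_i j_i}$. This proves the identity.

For the limit, divide the $i$-th filter of $t \cdot \bw$ by its entry at $a_i$. The entries before $a_i$ are zero, and the entry at $j > a_i$ becomes $t^{r^i S_i (j-a_i)}\, w_i[j]/w_i[a_i]$, which tends to $0$.
\end{proof}

The next lemma is the only place where the hypothesis $r>1$ enters.

\begin{lem}\label{lem:onehot}
At each one-hot point $\be_\ba$, we have $f_{\be_\ba} = x[\pos{\ba}]^D$, and the differential of $\fbar$ is injective.
\end{lem}
\begin{proof}
Put $n = \pos{\ba}$. In the chart of $\Par$ where $w_i[a_i]=1$ for all $i$, the entries $w_i[j]$ with $j \neq a_i$ are coordinates centered at $\be_\ba$. If one of them equals $\varepsilon$ and the others vanish, Equation \eqref{eq:unroll} reads
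\[
f_\bw = \Bigl( x[n]^{r^i} + \varepsilon\, x[n + S_i(j-a_i)]^{r^i} \Bigr)^{D/r^i}.
\]
Hence $f_{\be_\ba} = x[n]^D$ and
\begin{equation}\label{eq:deriv}
\frac{\partial f_\bw}{\partial w_i[j]}\bigg|_{\bw = \be_\ba} = \frac{D}{r^i}\; x[n]^{D - r^i}\; x[n + S_i(j-a_i)]^{r^i}.
\end{equation}
These monomials differ from $x[n]^D$ and from each other: the exponent of $x[n]$ determines $i$, because $r>1$, and the other variable then determines $j$. So they are linearly independent in $V / \CC\, x[n]^D$, which is the tangent space of $\PP V$ at $\fbar(\be_\ba)$.
\end{proof}

\subsection{Regularity and Fibers}\label{sec:theorems}
Damping now carries Lemma \ref{lem:onehot} to all of $\Par$.

\begin{thm}\label{thm:reg}
For $r>1$, the map $\phibar$ is defined on all of $\Par$ and is regular.
\end{thm}
\begin{proof}
Let $\Omega \subseteq \Par$ be the set of points where $f_\bw \neq 0$ and the differential of $\fbar$ is injective. It is open, and it contains the one-hot points by Lemma \ref{lem:onehot}. By the identity in Lemma \ref{lem:damp}, it is invariant under damping. For any $\bw \in \Par$, the limit in Lemma \ref{lem:damp} shows that $t \cdot \bw \in \Omega$ for small $t \neq 0$. Hence $\bw \in \Omega$.
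\end{proof}

To describe the fibers, let $\bw$ have leading index $\ba$, and let $\bw^\flat$ be obtained by moving the leading zeros of each filter to its end. That is, $w_i^\flat[j] = w_i[j+a_i]$, where entries out of range are zero. The leading index of $\bw^\flat$ is $\mathbf{0}$. Replacing each $j_i$ by $j_i+a_i$ in Equation \eqref{eq:unroll} shows that
\begin{equation}\label{eq:shift}
f_\bw \ \text{ is } \ f_{\bw^\flat} \ \text{ with all variable indices increased by } \pos{\ba}.
\end{equation}

\begin{thm}\label{thm:fib}
Let $r>1$, and let $\bw, \bv \in \Par$ have leading indices $\ba, \bb$. Then
\[
\phibar(\bw) = \phibar(\bv) \quad \Longleftrightarrow \quad \bw^\flat = \bv^\flat \text{ in } \Par \ \text{ and } \ \pos{\ba} = \pos{\bb}.
\]
Consequently, every fiber of $\phibar$ is finite, and $\phibar$ is birational onto its image.
\end{thm}
\begin{proof}
The implication from right to left follows from \eqref{eq:shift}. Conversely, suppose that $\fbar(\bw) = \fbar(\bv)$. By Lemma \ref{lem:damp}, $\fbar(t \cdot \bw) = \fbar(t \cdot \bv)$ for all $t \neq 0$. Letting $t \to 0$, we find that $x[\pos{\ba}]^D$ and $x[\pos{\bb}]^D$ are proportional, so $\pos{\ba} = \pos{\bb}$. Now \eqref{eq:shift} gives $\fbar(\bw^\flat) = \fbar(\bv^\flat)$, and therefore
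\[
\fbar(t \cdot \bw^\flat) = \fbar(t \cdot \bv^\flat) \qquad \text{for all } t \neq 0.
\]
As $t \to 0$, both arguments tend to the same point $\be_{\mathbf{0}}$, near which $\fbar$ is injective by Lemma \ref{lem:onehot} and (F1). So $t \cdot \bw^\flat = t \cdot \bv^\flat$ for small $t \neq 0$, and hence $\bw^\flat = \bv^\flat$.

A point $\bv$ in the fiber through $\bw$ is thus determined by its leading index $\bb$, so the fiber is finite. On the dense Zariski-open set where all $w_i[0] \neq 0$, we have $\ba = \mathbf{0}$. Then $\pos{\bb} = 0$ forces $\bb = \mathbf{0}$, so the fiber is a single point. Birationality follows from (F2).
\end{proof}

\begin{rmk}
Put $\delta_i = a_i - b_i$. The equality $\bw^\flat = \bv^\flat$ says that, after rescaling the filters, $w_i[j] = v_i[j-\delta_i]$ for all $i$ and all $j \in \mathbb{Z}$. For $\delta_i \ge 0$, this means that the last $\delta_i$ entries of $v_i$ vanish and that
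\[
w_i = (0,\dots,0,v_i[0],\dots,v_i[k_i-\delta_i-1]).
\]
For $\delta_i<0$, the roles of $w_i$ and $v_i$ are exchanged. This is the formulation in \citet[Theorem 4.6]{smk25}. The remaining condition, $\sum_i S_i \delta_i = 0$, is a closed form of the recursive constraint in their Remark 4.2.
\end{rmk}

\begin{rmk}\label{rmk:ext}
The proofs of regularity and of the description of the fibers hold word for word over $\mathbb{R}$, with real $t$. They also cover convolutions of higher-dimensional signals, with the changes given in Section \ref{app:higher}.
\end{rmk}

The proof of the main result is complete. As a supplement, the same two lemmas produce the inverse map, so that even (F2) can be avoided.

\begin{prop}\label{prop:inverse}
Let $r>1$, and let $U \subseteq \Par$ be the set where all $w_i[0] \neq 0$. Then $\fbar$ maps $U$ isomorphically onto the open subset of $\fbar(\Par)$ where the coefficient of $x[0]^D$ is non-zero. With the normalization $w_i[0]=1$, each filter entry is a polynomial over $\mathbb{Q}$ in the coefficients of $f_\bw$.
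\end{prop}
\begin{proof}
The proof is a back-substitution, carried out in Section \ref{app:inverse}.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}
We have derived the regularity, the fibers and the birationality of the parametrization of polynomial CNNs from its first-order behavior at one-hot filters. Depth and strides enter only through the exponents of the damping and the indices of the monomials.

The method has two limitations. It needs a homogeneous activation, in order to move scalars across layers. It also needs convolutions that do not wrap around: for cyclic ones, $t$ would have to be a root of unity and could not tend to zero.

A natural next case is that of CNNs with several channels. Damping remains a symmetry there, but its limits still mix the channels. It would be interesting to know how far it reduces identifiability for such networks to identifiability for fully-connected ones.

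\appendix

\section{ADDITIONAL PROOFS}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:inverse}}\label{app:inverse}
We follow the standard procedure for inverting a positively graded polynomial map with invertible linear part.

\begin{proof}
Setting $x = e_0$ in Equation \eqref{eq:unroll} shows that the coefficient of $x[0]^D$ in $f_\bw$ is $\prod_i w_i[0]^{D/r^i}$. It is non-zero exactly on $U$, and it equals $1$ under the normalization $w_i[0]=1$, which damping preserves.

For $1 \le j < k_i$, give the coordinate $w_i[j]$ the weight $r^i S_i j > 0$. Let $c_{ij}$ be the coefficient of $x[0]^{D-r^i} x[S_i j]^{r^i}$ in $f_\bw$. It is a polynomial over $\mathbb{Z}$ in these coordinates. Equation \eqref{eq:deriv}, with $\ba = \mathbf{0}$, gives
\[
c_{ij} = \frac{D}{r^i}\, w_i[j] + (\text{terms of degree at least } 2).
\]
By Lemma \ref{lem:damp}, $c_{ij}(t \cdot \bw) = t^{r^i S_i j} c_{ij}(\bw)$, so every term of $c_{ij}$ has the same weight as $w_i[j]$. Since all weights are positive, the terms of degree at least $2$ involve only coordinates of strictly smaller weight. Solving in order of increasing weight, we express every $w_i[j]$ as a polynomial over $\mathbb{Q}$ in the coefficients $c_{i'j'}$. These polynomials define a morphism inverse to $\fbar \colon U \to \fbar(U)$.
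\end{proof}

\subsection{Higher-Dimensional Convolutions}\label{app:higher}
Suppose that signals are indexed by $q$-tuples, that the $i$-th filter is indexed by a box $B_i \subset \mathbb{Z}_{\ge 0}^q$ containing $0$, and that strides are $q$-tuples acting entry by entry. Then $\pos{\bj} \in \mathbb{Z}^q$. Equation \eqref{eq:unroll} and Lemma \ref{lem:onehot} are unchanged, and they make sense for filters indexed by arbitrary finite subsets of $\mathbb{Z}^q$. Two adjustments are needed.

First, choose a linear form $\ell \colon \mathbb{Z}^q \to \mathbb{Z}$ with positive coefficients such that $j \mapsto \ell(S_i j)$ is injective on $B_i$ for each $i$. This only requires avoiding finitely many hyperplanes. Define damping with the exponents $\ell(n)$ and $r^i \ell(S_i j)$, and let $a_i$ minimize $\ell(S_i j)$ on the support of $w_i$. The proofs of Lemma \ref{lem:damp} and Theorem \ref{thm:reg} then apply as written, with the indices ordered by $\ell(S_i j)$.

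Second, the support of $w_i^\flat$ may leave $B_i$, so we regard $w_i^\flat$ and $v_i^\flat$ as filters on the larger box $B_i - B_i$. On their supports, $\ell(S_i j) > 0$ for $j \neq 0$. Hence $t \cdot \bw^\flat$ and $t \cdot \bv^\flat$ still tend to $\be_{\mathbf{0}}$. The proof of Theorem \ref{thm:fib} now applies, using Lemma \ref{lem:onehot} for the larger boxes.

\section{A TOY EXAMPLE}\label{app:toy}
We trace the argument through the example of \citet{smk25}, where $L=2$, $k_0=k_1=2$, $s_0=1$ and $r=2$. Write $x_n$ for $x[n]$. For $w_0 = (1,\alpha)$ and $w_1 = (1,\beta)$,
\begin{align*}
f_\bw &= (x_0 + \alpha x_1)^2 + \beta (x_1 + \alpha x_2)^2 \\
&= x_0^2 + 2\alpha\, x_0x_1 + (\alpha^2+\beta)\, x_1^2 + 2\alpha\beta\, x_1x_2 + \alpha^2\beta\, x_2^2 .
\end{align*}
Replacing $x_n$ by $t^n x_n$ has the same effect as replacing $(\alpha,\beta)$ by $(t\alpha, t^2\beta)$. At the limit $\alpha=\beta=0$, the two partial derivatives are $2x_0x_1$ and $x_1^2$. The inverse from Proposition \ref{prop:inverse} is $\alpha = c_{01}/2$ and $\beta = c_{11} - c_{01}^2/4$. The only distinct leading indices with $\pos{\ba} = \pos{\bb}$ are $(1,0)$ and $(0,1)$. By Theorem \ref{thm:fib}, the only fiber with more than one point is $\{\be_{(1,0)}, \be_{(0,1)}\}$, which lies over $x_1^2$.

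For $r=1$, the same filters give $x_0 + (\alpha+\beta)x_1 + \alpha\beta\, x_2$. Both partial derivatives at the origin equal $x_1$, and exchanging $\alpha$ with $\beta$ preserves the function. So Lemma \ref{lem:onehot} fails in this case, and both theorems fail with it.

\end{document}
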